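\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\route}{\mathrm{route}}
\newcommand{\transfer}{\mathrm{transfer}}

\title{On the Swap Distance Between Matrices\\ and the Stability of the Monge Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The swap distance was introduced by Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} to analyze rounding for profile maximum likelihood. We determine how far it can exceed the $\ell_1$ distance when it is finite. Let the rows and columns be indexed by partial orders of heights $s$ and $t$. The worst ratio is $(s-1)(t-1)/4$ in general, and $(t-1)/4$ if the columns are totally ordered. If both orders are total, the ratio is at most $\lambda(\min(s,t))/4$, where $\lambda$ interpolates $\log_2$ linearly between powers of two. This is exact whenever a power of two lies between $s$ and $t$. By duality, the same numbers give the largest distance from an approximately Monge matrix to an exactly Monge one. For Monge arrays of side $n$, that distance is $\Theta(\log n)$ in two dimensions, $\Omega(n)$ in three, and $\Theta(n^2)$ in every fixed dimension from ten on.
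\end{abstract}

\section{Introduction}
A \emph{swap} picks rows $i<i'$ and columns $j<j'$ of a matrix, subtracts $\epsilon\ge 0$ from the entries $(i,j')$ and $(i',j)$, and adds $\epsilon$ to the entries $(i,j)$ and $(i',j')$. It preserves all row and column sums, and makes the row and column indices more correlated. Swaps are a basic tool in the comparison of joint distributions \cite{ET80,Tch80} and in transportation problems with Monge costs \cite{BKR96}.

Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} put a price on them. Their algorithm for profile maximum likelihood (PML) rounds a matrix whose rows are probabilities and whose columns are frequencies. A swap never decreases the linear part of their objective, and its effect on the entropy part is controlled by $\epsilon$. They therefore measure the loss in rounding by the \emph{swap distance}, the total mass of the swaps that lead from one matrix to another.

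It is classical which matrices $A'$ can be reached from a given $A$ \cite{ET80,Tch80}. The cost of reaching them is less clear. One unit of swapping changes a matrix by $4$ in $\ell_1$, so the swap distance is at least $\|A'-A\|_1/4$. However, swaps cannot be undone, and the same mass may have to be moved many times. This suggests the following question.
\begin{center}
\emph{If $A'$ can be reached from $A$, how much larger than $\|A'-A\|_1$ can the swap distance be?}
\end{center}
The question also makes sense when rows and columns are only partially ordered. This happens in PML for several distributions \cite{CSS19}, where they are vectors of probabilities and of frequencies.

We answer it with sharp constants. As a function of the height of the orders, the worst ratio is logarithmic if both are total, linear if one is total, and quadratic if neither is required to be. The dual statement solves a stability problem in the sense of Hyers and Ulam \cite{HU52}. For example, if an $n\times n$ matrix violates no Monge inequality by more than $\delta$, then changing each entry by at most $\frac{\delta}{4}\log_2 n$ makes it Monge. For $n$ a power of two, no smaller bound holds.

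Two ideas drive the proofs. For total orders, we split the matrices into unit masses and repeatedly examine two adjacent units that must travel in opposite directions. Either the two can be reordered for free, or one swap confines them to disjoint ranges of columns. For partial orders, we use two matchings that have almost the same endpoints. A small change in $\ell_1$ dictates which of them is used. We let the row level dictate the matching on the columns, and the column level the matching on the rows. This leaves only the smallest swaps available.

\paragraph{Organization:} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} gives the results and their relation to earlier work. Section~\ref{sec:lp} treats the swap distance as a linear program. Section~\ref{sec:alg} presents the algorithm for total orders and Section~\ref{sec:hard} the hard instances. Section~\ref{sec:main} derives the main theorem from the lemmas of these sections, which are proved in the appendix.

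\subsection{Preliminaries}\label{sec:prelim}

\paragraph{General notation:} We write $[n]=\{1,\dots,n\}$, and $[a,b)$ for the set of integers $y$ with $a\le y<b$. Standard basis vectors are denoted $e_p$. Norms and inner products of matrices are entrywise. Logarithms and the entropy $\Ent$ are in base $2$. For $x\ge1$ let
\[
\lambda(x)=k-1+x/2^k\qquad\text{when }2^k\le x\le 2^{k+1},\ k\in\Z_{\ge0}.
\]
This function is increasing and concave, with $\lambda(2x)=\lambda(x)+1$ and $\lfloor\log x\rfloor\le\lambda(x)\le\log x$.

\paragraph{Posets:} The \emph{height} of a poset is the number of elements in its longest chain. Subsets of $\Z^d$ are ordered coordinatewise. A poset $P$ \emph{contains} $B$ if some map $\iota:B\to P$ satisfies $x\le x'\Leftrightarrow\iota(x)\le\iota(x')$. Rows and columns are indexed by finite posets $P$ and $Q$ of height at least $2$.

\paragraph{Swap distance:} For $p<p'$ in $P$ and $q<q'$ in $Q$, define the \emph{swap matrix}
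\[
S(p,p';q,q')=(e_p-e_{p'})(e_q-e_{q'})^\top .
\]
A \emph{decomposition} of $D\in\R^{P\times Q}$ is an expression $D=\sum_S w_SS$ over swap matrices, with $w\ge0$. Its \emph{mass} is $\sum_S w_S$. Let $\K$ be the cone of matrices that have a decomposition, and for $D\in\K$ let $\rho(D)$ be the least mass of one. The \emph{swap distance} from $A$ to $A'$ is $\rho(A'-A)$. For total orders, it is the least $x$ such that $A'$ is ``$x$-swap distance'' from $A$ in \cite[Definition~4.4]{CJSS22}. We study
\[
\kappa(P,Q)=\sup_{D\in\K\setminus\{0\}}\frac{\rho(D)}{\|D\|_1}.
\]

\section{Results}\label{sec:results}
The main result identifies three regimes.

\begin{theorem}[Swap distance versus $\ell_1$ distance]\label{thm:main}
Let $P$ and $Q$ have heights $s$ and $t$.
\begin{enumerate}
\item If both are chains, then
\[
\tfrac14\lfloor\log\min(s,t)\rfloor\ \le\ \kappa(P,Q)\ \le\ \tfrac14\lambda(\min(s,t)).
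\]
The upper bound is an equality if $\min(s,t)\le 2^k\le\max(s,t)$ for some integer $k$.
\item If $Q$ is a chain, then $\kappa(P,Q)\le\frac14(t-1)$.
\item In general, $\kappa(P,Q)\le\frac14(s-1)(t-1)$.
\end{enumerate}
For all $s,t\ge2$, the bounds in parts 2 and 3 cannot be lowered, even for subsets of $\Z^2$.
\end{theorem}

Part 1 is exact whenever one side of the matrix is at least twice the other, so it covers the long rectangular matrices that motivate \cite{CJSS22}.

For total orders we prove two further facts. First, the logarithm can be replaced by an entropy that depends on the instance. Second, a nonnegativity constraint along the way costs nothing. The definition of swap distance does not impose this constraint, but the PML objective is defined only on nonnegative matrices.

\begin{theorem}[Swaps for total orders]\label{thm:total}
Let $A,A'\in\R^{s\times t}$ and $D=A'-A\in\K\setminus\{0\}$.
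\begin{enumerate}
\item Let $\pi^{\mathrm{row}}$ and $\pi^{\mathrm{col}}$ be the marginals of the distribution $|D_{ij}|/\|D\|_1$. Then
\[
\rho(D)\le\tfrac14\|D\|_1\cdot\min\big(\Ent(\pi^{\mathrm{row}}),\Ent(\pi^{\mathrm{col}})\big).
\]
\item Some sequence of swaps of total mass $\rho(D)$ leads from $A$ to $A'$ and keeps every entry $(i,j)$ at least $\min(A_{ij},A'_{ij})$ throughout. For rational inputs it can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\paragraph{Applications:} Call $C\in\R^{P\times Q}$ \emph{$\delta$-Monge} if
\[
C_{pq}+C_{p'q'}\le C_{pq'}+C_{p'q}+\delta\qquad\text{for all }p<p',\ q<q',
\]
and \emph{Monge} if this holds with $\delta=0$. The inequality is required for all pairs of comparable rows and columns, not only adjacent ones.

\begin{theorem}[Stability of the Monge property]\label{thm:monge}
For $\delta>0$, every $\delta$-Monge matrix is within $\kappa(P,Q)\,\delta$ of a Monge matrix in $\ell_\infty$, and $\kappa(P,Q)$ is the least such constant. In particular, every $\delta$-Monge $s\times t$ matrix is within $\frac{\delta}{4}\lambda(\min(s,t))$ of a Monge matrix. This is optimal whenever a power of two lies between $s$ and $t$.
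\end{theorem}

An array $C:[n]^d\to\R$ is $\delta$-Monge if $C(x\wedge y)+C(x\vee y)\le C(x)+C(y)+\delta$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Let $\kappa_d(n)$ be the least constant such that each such array is within $\kappa_d(n)\,\delta$ of a $0$-Monge array. All three regimes occur on grids of fixed dimension.

\begin{cor}[Grids and arrays]\label{cor:grids}
For fixed $d_1\ge d_2\ge1$ and fixed $d$,
\[
\kappa([n]^{d_1},[n]^{d_2})=
\begin{cases}\Theta(\log n)&d_1=d_2=1,\\ \Theta(n)&d_1>d_2=1,\\ \Theta(n^2)&d_2\ge5,\end{cases}
\qquad
\kappa_d(n)=
\begin{cases}\Theta(\log n)&d=2,\\ \Omega(n)&d\ge3,\\ \Theta(n^2)&d\ge10.\end{cases}
\]
\end{cor}

For permutation matrices, reachability by swaps is the Bruhat order. Our algorithm uses only swaps of mass one, so it also bounds directed distances in the Bruhat graph.

\begin{cor}[Permutations]\label{cor:perm}
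Suppose a permutation of $[n]$ can be turned into another by repeatedly exchanging two entries that form an inversion. Then at most $\frac n2\lambda(n)$ such exchanges suffice, and they can be found in polynomial time. If $n$ is a power of two, some pair needs this many.
\end{cor}

\paragraph{Comparison to work on the Bruhat order:} The closest earlier results concern Bruhat intervals that are Boolean lattices. For $n$ a power of two, Ellenberg, Libedinsky, Plaza, Simental and Williamson \cite{ELPSW26} constructed one of dimension $\frac n2\log n$, and Klein \cite{Kle26} proved that this dimension is the largest possible. The Bruhat graph of an interval depends only on its order type \cite{Dye91}, so the directed distance across a Boolean interval is its dimension. The last sentence of Corollary~\ref{cor:perm} therefore already follows from \cite{ELPSW26}. Our hard instance for total orders extends their pair to any number of columns, and we show that it also resists fractional swaps. Our upper bound implies Klein's optimality theorem. It applies to every Bruhat interval, Boolean or not, and to real matrices with arbitrary margins.

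\paragraph{Comparison to stability theorems:} Stability constants have been studied for convex functions \cite{HU52,DHR99}, modular set functions \cite{KR83} and submodular set functions \cite{CDK20}. A piecewise linear logarithm also appears in \cite{DHR99}. The upper bound of Chierichetti, Dasgupta and Kumar \cite{CDK20} adds a quadratic correction. For an $n\times n$ Monge matrix that method gives $O(n^2)$, and we know of no better bound in the literature. We use the same device for part 3 of Theorem~\ref{thm:main}. Our results show that it is exponentially far from optimal for matrices, yet has the right order in $n$ for ten-dimensional arrays.

\paragraph{Other related work} For total orders, computing $\rho$ amounts to decomposing a nonnegative matrix into rectangles of least total weight, a problem studied by Engel \cite{Eng09}. Several of our tools come from elsewhere. The two cases of Algorithm~\ref{alg:route} are modeled on the recursion for $R$-polynomials \cite[Chapter~5]{BB05}, and Lemma~\ref{lem:transfer} is a path version of one term of it. The schedule in Lemma~\ref{lem:order} is one of Dyer's reflection orders \cite{Dye93}. Half a sum of logarithms is the potential used for path reversal in \cite{GST89}, and a similar doubling count bounds graphs with unique-path labelings \cite{MMP13}. Lemma~\ref{lem:interleave} is a fooling set argument, as in communication complexity. The two matchings of a long path are the folklore example forcing many changes in a dynamic matching.

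\paragraph{Limitations of our work} If $s$ and $t$ lie strictly between the same two consecutive powers of two, we determine $\kappa([s],[t])$ only to within an additive $1/4$. We do not determine the exponent of $n$ in Corollary~\ref{cor:grids} for $2\le d_2\le4$ or for $3\le d\le9$. Our results concern the swap distance itself, and we claim no new approximation factor for PML.

\section{Linear programs for the swap distance}\label{sec:lp}
Both $\rho(D)$ and the distance to the set of Monge matrices are values of linear programs. We state their duality for a general family of generators, so that it also covers arrays.

\begin{lemma}[Duality]\label{lem:dual}
Let $\mathcal S$ be a nonempty finite set of nonzero vectors, and define $\K,\rho,\kappa$ with $\mathcal S$ in place of the swap matrices. Let $\mathcal M_\delta=\{C:\langle C,S\rangle\le\delta\text{ for all }S\in\mathcal S\}$. Then
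\[
\kappa=\sup_{C\in\mathcal M_1}\ \min_{M\in\mathcal M_0}\|C-M\|_\infty .
\]
\end{lemma}

In the rest of this section $P=[s]$ and $Q=[t]$. Define the cumulative sums
\[
H_D(x,y)=\sum_{i\le x,\ j\le y}D_{ij}.
\]
For $S=S(i,i';j,j')$, the function $H_S$ is the indicator of the rectangle $[i,i')\times[j,j')$. A decomposition of $D$ thus writes $H_D$ as a nonnegative combination of rectangles. In particular $H_D\ge0$ for $D\in\K$. A second linear program selects a decomposition that can be safely executed.

\begin{lemma}[Scheduling]\label{lem:order}
Among the decompositions of $D\in\K$ of mass $\rho(D)$, take one that maximizes $\sum w_{S(i,i';j,j')}(j+j')$. Apply its swaps in lexicographic order of $(i,i')$. Then, at every entry, all increases occur before all decreases.
\end{lemma}

\section{Swap algorithm for total orders}\label{sec:alg}
The algorithm works with words $a,b\in[t]^m$, in which each letter is the column of one unit of mass. A \emph{step} exchanges two letters $a_i>a_{i'}$ with $i<i'$. Let $\dist(a,b)$ be the least number of steps in a path from $a$ to $b$. We think of $y\in[t-1]$ as the \emph{gap} between the letters $y$ and $y+1$, and put
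\[
h_x(y)=|\{i\le x:b_i\le y\}|-|\{i\le x:a_i\le y\}|\qquad(0\le x\le m).
\]
Thus $h_i-h_{i-1}$ equals $\one_{[b_i,a_i)}$ if $b_i\le a_i$, and $-\one_{[a_i,b_i)}$ otherwise. Write $a\preceq b$ if $h_x\ge0$ for all $x$ and $h_m=0$. Let $M_a$ be the $m\times t$ zero-one matrix with ones at the entries $(i,a_i)$. Then $h_x(y)=H_{M_b-M_a}(x,y)$, and a step adds a swap matrix to $M_a$. So $a\preceq b$ is necessary for a path to exist.

\begin{algorithm}[H]
\caption{$\route(a,b)$, for $a\preceq b$}\label{alg:route}
\begin{algorithmic}[1]
\State If $a=b$, return the empty path.
\State Let $x+1$ be the first position with $a_{x+1}<b_{x+1}$. Let $\sigma$ exchange positions $x$ and $x+1$.
\State If $\sigma a\preceq\sigma b$, return $\transfer(\route(\sigma a,\sigma b))$.
\State Otherwise, return the step $a\to\sigma a$ followed by $\route(\sigma a,b)$.
\end{algorithmic}
\end{algorithm}

The next lemma provides the procedure $\transfer$ and shows that line 3 is free.

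\begin{lemma}[Guarantee of $\transfer$]\label{lem:transfer}
Let $\sigma$ exchange positions $x$ and $x+1$, and suppose $a_x>a_{x+1}$ or $b_x<b_{x+1}$. Any path from $\sigma a$ to $\sigma b$ can be converted in polynomial time into a path of the same length from $a$ to $b$.
\end{lemma}

To pay for line 4, we track the range of columns available to each unit.

\begin{defn}[Windows]
A gap $y$ is a \emph{wall} for position $i$ if $h_{i-1}(y)=h_i(y)=0$. These walls cut $[t]$ into intervals. The one containing $b_i$ is the \emph{window} $W_i$.
\end{defn}

Call a function $\psi$ on the nonempty intervals of $[t]$ \emph{admissible} if it is monotone under inclusion and
\begin{equation}\label{eq:adm}
\psi(U)+\psi(V)+2\le2\psi(W)\qquad\text{for disjoint }U,V\subseteq W.
\end{equation}
One example is $\psi(W)=\lambda(|W|)$, since $\lambda(u)+\lambda(v)\le2\lambda(\frac{u+v}2)=2\lambda(u+v)-2$. For the same reason, $\psi(W)=\log\pi(W)$ is admissible for every positive probability vector $\pi$ on $[t]$.

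\begin{lemma}[Guarantee of $\route$]\label{lem:route}
If $a\preceq b$, Algorithm~\ref{alg:route} returns a path from $a$ to $b$ in time polynomial in $m$ and $t$. For every admissible $\psi$, the length of this path is at most
\[
\Psi(a,b)=\frac12\sum_{i=1}^m\big(\psi(W_i)-\psi(\{b_i\})\big).
\]
\end{lemma}

The cost per unit does not depend on the length of the words. We can therefore split the rows of a matrix as finely as we like.

\begin{lemma}[From words to matrices]\label{lem:matrix}
For $P=[s]$, $Q=[t]$, $D\in\K$ and admissible $\psi$,
\[
\rho(D)\le\frac14\sum_{i,j}|D_{ij}|\big(\psi([t])-\psi(\{j\})\big).
\]
\end{lemma}

\section{Hard instances}\label{sec:hard}
For total orders, the hard instance recursively interleaves instances on the two halves of the alphabet.

\begin{lemma}[Interleaving]\label{lem:interleave}
Let $m\ge t\ge2$, with $m$ a power of two. There are words $a\preceq b$ in $[t]^m$ and a set $F$ of $\frac m2\lambda(t)$ cells $(x,y)$ such that:
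\begin{itemize}
\item $h_x(y)=1$ for all $(x,y)\in F$;
\item every rectangle containing two cells of $F$ contains a cell with $h_x(y)=0$.
\end{itemize}
If $m=t$, both words are permutations.
\end{lemma}

For partial orders we use a wide antidiagonal \emph{band} in $\Z^2$, whose two coordinates we number $0$ and $1$. For $k\ge1$ let
\[
B(s,k)=\{v(i,r):0\le i<s,\ 0\le r\le k\},\qquad v(i,r)=(r,\,i-r).
\]
The band has height $s$, and we call $i$ the \emph{level} of $v(i,r)$. Consecutive levels are joined by two matchings, one for each $c\in\{0,1\}$, which we record as the vectors
\[
z_i^c=\sum_{r=0}^{k-1}\big(e_{v(i,r)}-e_{v(i+1,r+c)}\big).
\]
In each term $v(i,r)<v(i+1,r+c)$, and these two points agree in coordinate $c$. The two matchings have almost the same endpoints:
\begin{equation}\label{eq:z}
\|z_i^c\|_1=2k,\qquad\|z_i^1-z_i^0\|_1=2 .
\end{equation}
With superscripts read modulo $2$, the hard instances are
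\begin{equation}\label{eq:hard}
D_1=\sum_{j=1}^{t-1}z_0^{\,j}\,(e_j-e_{j+1})^\top
\qquad\text{and}\qquad
D_2=\sum_{i=0}^{s-2}\sum_{j=0}^{t-2}z_i^{\,j}\,(z_j^{\,i})^\top .
\end{equation}
Both sums nearly telescope, so their $\ell_1$ norms are small. Nevertheless, the decompositions displayed in \eqref{eq:hard} have the least possible mass.

\begin{lemma}[Bands]\label{lem:band}
Let $s,t\ge2$ and $T=(s-1)(t-1)$.
\begin{enumerate}
\item If $P$ contains $B(2,k)$, then $\kappa(P,[t])\ge\dfrac{t-1}{4+2(t-2)/k}$.
\item If $P$ contains $B(s,k)$ and $Q$ contains $B(t,k)$, then $\kappa(P,Q)\ge\dfrac{T}{4+8T/k}$.
\end{enumerate}
\end{lemma}

To get a quadratic ratio from part 2, the width of the band must be quadratic in its height. Such a band can be folded into a small grid of fixed dimension.

\begin{lemma}[Folding]\label{lem:fold}
The grid $[10s]^5$ contains $B(s,s^2)$.
\end{lemma}

\section{Proof of Main Result (Theorem~\ref{thm:main})}\label{sec:main}

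\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} By transposing, assume $t\le s$. Lemma~\ref{lem:matrix} with $\psi(W)=\lambda(|W|)$ gives $\kappa\le\frac14\lambda(t)$.

For the lower bounds, let $2\le t'\le t$ and let $m$ be a power of two with $t'\le m\le s$. Apply Lemma~\ref{lem:interleave} with alphabet $[t']$, and let $D$ be $M_b-M_a$ padded with zeros to size $s\times t$. Then $\|D\|_1\le2m$, and $D\in\K$ by Lemma~\ref{lem:route}. In any decomposition, a rectangle of positive weight avoids the zeros of $H_D$, so it contains at most one cell of $F$. Each cell of $F$ is covered with total weight $1$. Hence $\rho(D)\ge\frac m2\lambda(t')$ and $\kappa\ge\frac14\lambda(t')$. We may always take $t'=m=2^{\lfloor\log t\rfloor}$. If a power of two lies between $t$ and $s$, we may take $t'=t$.

\emph{Part 2.} Let $Q=[t]$ and $D\in\K$, and let $\nu_y$ be the sum of the first $y$ columns of $D$. Since $\nu_t=0$, the vector $-\nu_y$ is the sum of the other columns. Therefore $\|\nu_y\|_1\le\frac12\|D\|_1$.

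Any decomposition of $D$ shows that $\nu_y$ is a nonnegative combination of vectors $e_p-e_{p'}$ with $p<p'$. Take such a combination of least total weight. No element of $P$ occurs in it with both signs, because the identity $(e_p-e_{p'})+(e_{p'}-e_{p''})=e_p-e_{p''}$ would reduce the weight. Its weight is therefore $\frac12\|\nu_y\|_1\le\frac14\|D\|_1$. Substituting these combinations in
\[
D=\sum_{y=1}^{t-1}\nu_y(e_y-e_{y+1})^\top
\]
gives a decomposition of mass at most $\frac14(t-1)\|D\|_1$.

\emph{Part 3.} Let $f(p)$ be the size of the longest chain with top $p$, minus $\frac{s+1}2$. Then $\|f\|_\infty\le\frac{s-1}2$, and $f(p')-f(p)\ge1$ for $p<p'$. Define $g$ on $Q$ in the same way. Every swap matrix has $f^\top Sg\ge1$, so every decomposition of $D$ has mass at most $f^\top Dg\le\frac14(s-1)(t-1)\|D\|_1$.

\emph{Tightness of parts 2 and 3.} Take $P=B(s,k)$, which contains $B(2,k)$. Take $Q=[t]$ or $Q=B(t,k)$ respectively, and let $k\to\infty$ in Lemma~\ref{lem:band}.
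\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Apply Lemma~\ref{lem:matrix} with $\psi(W)=\log\pi(W)$, and let the positive vector $\pi$ tend to $\pi^{\mathrm{col}}$. This gives $\rho(D)\le\frac14\|D\|_1\Ent(\pi^{\mathrm{col}})$, and transposing gives the bound for rows. For part 2, the decomposition in Lemma~\ref{lem:order} is found by solving two linear programs with $O(s^2t^2)$ variables. An entry that first rises and then falls never goes below the smaller of its initial and final values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monge} and Corollary~\ref{cor:perm}]
The $\delta$-Monge matrices form the set $\mathcal M_\delta=\delta\mathcal M_1$ of Lemma~\ref{lem:dual}. That lemma and Theorem~\ref{thm:main} give Theorem~\ref{thm:monge}. The upper bound in the corollary is Lemma~\ref{lem:route} with $m=t=n$ and $\psi(W)=\lambda(|W|)$. For $n$ a power of two, the permutations of Lemma~\ref{lem:interleave} have $\dist(a,b)\ge\rho(M_b-M_a)\ge\frac n2\lambda(n)$, as shown above.
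\end{proof}

Corollary~\ref{cor:grids} is proved in Appendix~\ref{app:grids}.

\appendix

\section{Proofs for the linear programs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Linear programming duality gives, for $D\in\K$ and for any $C$ respectively,
\[
\rho(D)=\max_{C\in\mathcal M_1}\langle C,D\rangle,
\qquad
\min_{M\in\mathcal M_0}\|C-M\|_\infty=\max_{D\in\K,\ \|D\|_1\le1}\langle C,D\rangle .
\]
So both sides of the claimed identity equal the supremum of $\langle C,D\rangle$ over $C\in\mathcal M_1$ and $D\in\K$ with $\|D\|_1\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The decompositions of least mass form a polytope, so the maximum exists. Let $S$ and $S'$ have positive weight, and suppose that at some entry $S$ is $+1$ and $S'$ is $-1$. We show that the row pair of $S$ strictly precedes that of $S'$.

The sum $S+S'$ cannot be a single swap matrix, since moving weight to that matrix would lower the mass. Nor can it be a sum of two swap matrices whose four column indices have a larger total, since this would improve the second objective at the same mass. The shared entry is the top left or bottom right corner of $S$, and the top right or bottom left corner of $S'$. This gives four cases. In each, $a<b<c$ denote rows and $p<q<r$ denote columns.

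\emph{Bottom right of $S$, top right of $S'$.} The row pairs are $(a,b)$ and $(b,c)$, in the required order.

\emph{Top left of $S$, top right of $S'$.} The top rows agree. If the bottom rows also agree, $S+S'$ is a single swap matrix. If $S$ has the larger bottom row, then
\[
S+S'=S(a,c;q,r)+S(a,b;p,q)=S(a,b;p,r)+S(b,c;q,r),
\]
which raises the column total by $r-q$. So $S$ has the smaller bottom row, as required.

\emph{Bottom right of $S$, bottom left of $S'$.} The bottom rows agree. If the top rows also agree, $S+S'$ is a single swap matrix. If $S$ has the larger top row, then
\[
S+S'=S(b,c;p,q)+S(a,c;q,r)=S(b,c;p,r)+S(a,b;q,r),
\]
which again raises the column total by $r-q$. So $S$ has the smaller top row, as required.

\emph{Top left of $S$, bottom left of $S'$.} The left columns agree. If the right columns also agree, $S+S'$ is a single swap matrix. Otherwise $S+S'$ is the left side of one of
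\begin{align*}
S(b,c;p,q)+S(a,b;p,r)&=S(a,c;p,q)+S(a,b;q,r),\\
S(b,c;p,r)+S(a,b;p,q)&=S(a,c;p,q)+S(b,c;q,r).
\end{align*}
Both raise the column total by $q-p$, so this case does not occur.
\end{proof}

\section{Guarantees of $\transfer$ and $\route$}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let the path be $\sigma a=w_0\to\dots\to w_L=\sigma b$. Call a step \emph{special} if it exchanges positions $x$ and $x+1$. The map $\sigma$ preserves the relative order of every other pair of positions. So if $w_l\to w_{l+1}$ is not special, then $\sigma w_l\to\sigma w_{l+1}$ is also a step. If no step is special, apply $\sigma$ to the whole path.

Suppose some step is special. If $a_x>a_{x+1}$, then $a\to\sigma a$ is a step. Let $w_l\to w_{l+1}$ be the last special step, and return
\[
a\to w_0\to\dots\to w_l=\sigma w_{l+1}\to\dots\to\sigma w_L=b .
\]
If $b_x<b_{x+1}$, then $\sigma b\to b$ is a step. Let $w_l\to w_{l+1}$ be the first special step, and return
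\[
a=\sigma w_0\to\dots\to\sigma w_l=w_{l+1}\to\dots\to w_L\to b .
\]
Each of these paths has $L$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
We use induction on $\sum_{x,y}h_x(y)$. This sum is at most $m^2t$ and will decrease in each recursive call, which also gives the running time. The case $a=b$ is immediate, since $\Psi\ge0$.

Let $a\ne b$. Since $h_m=0$, some position has $a_i<b_i$. Since $h_1\ge0$, position $1$ does not. So the index $x$ in line 2 exists, $x\ge1$, and $b_x\le a_x$. Put $I=[b_x,a_x)$ and $J=[a_{x+1},b_{x+1})\neq\emptyset$. Then
\begin{equation}\label{eq:peak}
h_x=h_{x-1}+\one_I=h_{x+1}+\one_J .
\end{equation}
In particular, positions $x$ and $x+1$ have the same walls, namely the zeros of $h_x$.

Either recursive call changes only the function $h_x$ among $h_0,\dots,h_m$, and we will see that it lowers it. Hence all windows other than $W_x$ and $W_{x+1}$ are unchanged, and every old wall for positions $x$ and $x+1$ remains a wall for both.

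\emph{Case 1: $\sigma a\preceq\sigma b$.} For this pair, $h_x$ is replaced by $h_x-\one_I-\one_J$, so the inductive hypothesis applies. The letters $b_x$ and $b_{x+1}$ change places, and the window around each can only shrink. Thus $\Psi(\sigma a,\sigma b)\le\Psi(a,b)$. Moreover, either $a_x>a_{x+1}$, or $b_x\le a_x\le a_{x+1}<b_{x+1}$. So Lemma~\ref{lem:transfer} applies, and it yields a path of length at most $\Psi(a,b)$.

\emph{Case 2: $\sigma a\not\preceq\sigma b$.} Some gap $y$ has $h_x(y)<\one_I(y)+\one_J(y)$. By \eqref{eq:peak}, $h_x\ge\max(\one_I,\one_J)$. It follows that
\[
y\in I\cap J,\qquad h_x(y)=1,\qquad h_{x-1}(y)=h_{x+1}(y)=0 .
\]
In particular $a_{x+1}\le y<a_x$, so $a\to\sigma a$ is a step. For the pair $(\sigma a,b)$, the function $h_x$ is replaced by $h_x-\one_{[a_{x+1},a_x)}$. This is nonnegative, because $[a_{x+1},y)\subseteq J$ and $[y,a_x)\subseteq I$. Hence $\sigma a\preceq b$, and the inductive hypothesis applies.

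Before the step, no gap in $I\cup J$ is a wall for $x$ or $x+1$. So $W_x$ and $W_{x+1}$ both contain the letter $y$, and they are the same interval $W$. After the step, the gap $y$ is a wall for both positions. Since $b_x\le y<b_{x+1}$, the two new windows are disjoint subintervals of $W$. By \eqref{eq:adm}, $\Psi(\sigma a,b)\le\Psi(a,b)-1$, which pays for the step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
First let $D$ be integral, with positive and negative parts $D^+$ and $D^-$. These have the same row sums and the same column sums. Build $a$ from $s$ consecutive blocks: block $i$ lists the letters in increasing order, with $D^-_{ij}$ copies of $j$. Build $b$ from $D^+$ in the same way. Corresponding blocks have equal lengths.

Fix a block $i$ and a gap $y$, and put $\alpha=\sum_{j\le y}D^-_{ij}$ and $\beta=\sum_{j\le y}D^+_{ij}$. At the $r$th position $x$ of the block,
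\[
h_x(y)=H_D(i-1,y)+\min(r,\beta)-\min(r,\alpha).
\]
This lies between $H_D(i-1,y)$ and $H_D(i-1,y)+\beta-\alpha=H_D(i,y)$, so it is nonnegative. Thus $a\preceq b$.

Along the path of Lemma~\ref{lem:route}, follow the $s\times t$ matrix that counts each letter in each block. It starts at $D^-$ and ends at $D^+$. A step within a block leaves it unchanged, and any other step adds a swap matrix. So $\rho(D)\le\Psi(a,b)$. The letter $j$ occurs $\frac12\sum_i|D_{ij}|$ times in $b$, and $\psi(W)\le\psi([t])$ for every window $W$. This proves the claim for integral $D$.

For general $D=\sum_Sw_SS$, put $D_N=\sum_S\lfloor Nw_S\rfloor S$. Then $D_N/N\to D$ and $\rho(D)\le\rho(D_N)/N+s^2t^2/N$. Apply the integral case to $D_N$ and let $N\to\infty$.
\end{proof}

\section{Proofs for the hard instances}

\begin{proof}[Proof of Lemma~\ref{lem:interleave}]
For every interval $W\subseteq[t]$ and every power of two $m\ge|W|$, we construct words $a\preceq b$ in $W^m$ and a set $F$ with the two stated properties. The set will have $\frac m2\lambda(|W|)$ cells, all at gaps between letters of $W$. At all other gaps every $h_x$ vanishes automatically. If $|W|=1$, take constant words and $F=\emptyset$.

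Otherwise split $W$ at a gap $y_0$ into a lower interval $U$ and an upper interval $V$, of sizes $\lceil|W|/2\rceil$ and $\lfloor|W|/2\rfloor$. Both sizes are at most $m/2$. From the instances of length $m/2$ on $U$ and $V$, form
\[
a=(a^V_1,a^U_1,a^V_2,a^U_2,\dots),\qquad b=(b^U_1,b^V_1,b^U_2,b^V_2,\dots).
\]
Then
\[
h_{2x}=h^U_x+h^V_x,\qquad h_{2x-1}=h_{2x-2}+\one_{[b^U_x,\,a^V_x)} .
\]
So $a\preceq b$, and $h_x(y_0)$ is $0$ for even $x$ and $1$ for odd $x$. Let
\[
F=\{(2x-1,y_0):x\in[m/2]\}\ \cup\ \{(2x,y):(x,y)\in F^U\cup F^V\}.
\]
Then $h=1$ on $F$. A rectangle containing two cells that both come from $F^U$, or both from $F^V$, contains a zero in an even row by induction. A rectangle containing any other two cells of $F$ meets both the gap $y_0$ and an even row, so it also contains a zero.

Since $\lambda$ is linear between consecutive integers,
\[
|F|=\frac m2+\frac m4\big(\lambda(|U|)+\lambda(|V|)\big)=\frac m2\big(1+\lambda(|W|/2)\big)=\frac m2\lambda(|W|).
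\]
If $m=|W|$, induction shows that each letter of $W$ occurs once in each word.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
We begin with part 2. Identify the bands with their copies in $P$ and $Q$, and consider $D_2$ from \eqref{eq:hard}. It is a sum of swap matrices, so $D_2\in\K$.

\emph{The norm.} By \eqref{eq:z}, replacing both superscripts by $0$ changes each of the $T$ terms by at most $8k$ in $\ell_1$. The resulting sum is $(\sum_iz_i^0)(\sum_jz_j^0)^\top$, and each factor telescopes to a vector of norm $2k$. Therefore
\begin{equation}\label{eq:norm}
\|D_2\|_1\le4k^2+8kT .
\end{equation}

\emph{Test functions.} A monotone function $f$ on the band extends to a monotone function on $P$: at $p$, take the largest value of $f$ on band elements $\le p$, or $\min f$ if there are none. Extend the two coordinates in this way to $\xi_0,\xi_1:P\to\Z$, and likewise to $\eta_0,\eta_1:Q\to\Z$. These subscripts are read modulo $2$. The functions $\xi=\xi_0+\xi_1$ and $\eta=\eta_0+\eta_1$ extend the levels. For $0\le i\le s-2$ and $0\le j\le t-2$, let $f_i$ and $g_j$ be the indicators of $\{\xi>i\}$ and $\{\eta>j\}$. All these functions are monotone.

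The product $f_i^\top z_{i'}^c$ is $-k$ if $i'=i$ and $0$ otherwise, and $\xi_c^\top z_{i'}^c=0$ always. The same holds in $Q$. Consequently
\begin{equation}\label{eq:tests}
f_i^\top D_2\,g_j=k^2,\qquad f_i^\top D_2\,\eta_i=0,\qquad\xi_j^\top D_2\,g_j=0 .
\end{equation}

\emph{The mass.} Fix any decomposition of $D_2$, and a swap matrix $S=S(p,p';q,q')$ of positive weight in it. For monotone $f$ and $g$,
\[
f^\top Sg=(f(p')-f(p))\,(g(q')-g(q))\ge0 ,
\]
and the same holds for every other swap matrix. So the two zeros in \eqref{eq:tests} force $f_i^\top S\eta_i=0$ and $\xi_j^\top Sg_j=0$ for all $i$ and $j$.

Say that $S$ \emph{crosses} $(i,j)$ if $f_i^\top Sg_j=1$, that is, if $\xi(p)\le i<\xi(p')$ and $\eta(q)\le j<\eta(q')$. The crossed pairs form a rectangle. Suppose $S$ crosses both $(i,j)$ and $(i+1,j)$. Then $f_i^\top S\eta_i=f_{i+1}^\top S\eta_{i+1}=0$ shows that $q$ and $q'$ agree in both $\eta_0$ and $\eta_1$. This contradicts $\eta(q)<\eta(q')$. Symmetrically, $S$ cannot cross both $(i,j)$ and $(i,j+1)$. Hence $S$ crosses at most one pair.

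By \eqref{eq:tests}, each of the $T$ pairs is crossed with total weight $k^2$. So $\rho(D_2)\ge Tk^2$, and \eqref{eq:norm} gives part 2.

\emph{Part 1.} The matrix $D_1$ is also a sum of swap matrices. Its first and last columns have norm $2k$ and the others have norm $2$, so $\|D_1\|_1=4k+2(t-2)$. Define $\xi_0,\xi_1,f_0$ as above, and let $g_j$ be the indicator of $\{j+1,\dots,t\}$ for $j\in[t-1]$. Then
\[
f_0^\top D_1g_j=k,\qquad\xi_j^\top D_1g_j=0 .
\]
Suppose a swap matrix $S(p,p';q,q')$ of positive weight had $f_0^\top Sg_j=1$ for two values of $j$. It would do so for two consecutive values. Then $p$ and $p'$ would agree in both $\xi_0$ and $\xi_1$, contradicting $f_0(p)\neq f_0(p')$. Hence $\rho(D_1)\ge(t-1)k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
For $x=(x_0,x_1)\in B(s,s^2)$, let $\ell=x_0+x_1\in[0,s)$ and $u=x_0-x_1$. Write $\Delta$ for the change in a quantity from $x$ to $x'$. Then $x\le x'$ if and only if $|\Delta u|\le\Delta\ell$.

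Put $L=3s$, and let $\omega(u)$ be the distance from $u$ to $6L\Z$. Define
\[
\iota(x)=\Big(\lfloor x_0/s\rfloor,\ \lfloor x_1/s\rfloor,\ \ell+\omega(u),\ \ell+\omega(u+2L),\ \ell+\omega(u+4L)\Big).
\]
The first two coordinates each range over at most $s+1$ consecutive integers, and the last three lie in $[0,10s)$. So a translate of the image lies in $[10s]^5$. Since $\omega$ is $1$-Lipschitz, $x\le x'$ implies $\iota(x)\le\iota(x')$.

Conversely, suppose $\iota(x)\le\iota(x')$. The first two coordinates give $\Delta x_0,\Delta x_1>-s$. Hence $\Delta u=\Delta\ell-2\Delta x_1<L$ and $-\Delta u=\Delta\ell-2\Delta x_0<L$. So $u$ and $u'$ lie in a common closed interval of radius $L$ centered at a multiple of $L$.

Shift this interval by $0$, $2L$ and $4L$. Modulo $6L$, the three centers are $\{0,2L,4L\}$ or $\{L,3L,5L\}$. The function $\omega$ has slope $+1$ throughout an interval of radius $L$ centered at $L$ or $2L$. It has slope $-1$ throughout one centered at $4L$ or $5L$. So two of the last three coordinates give $\Delta\ell+\Delta u\ge0$ and $\Delta\ell-\Delta u\ge0$. Thus $x\le x'$.
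\end{proof}

\section{Proof for Corollary~\ref{cor:grids}}\label{app:grids}

\begin{proof}
\emph{Grids.} The grid $[n]^d$ has height $d(n-1)+1$. So Theorem~\ref{thm:main} gives all three upper bounds, and the lower bound for $d_1=d_2=1$. For $d_1\ge2$ and $n\ge3$, the grid $[n]^{d_1}$ contains $B(2,n-2)$, so Lemma~\ref{lem:band} gives $\kappa([n]^{d_1},[n])\ge(n-1)/6$. For $d_2\ge5$ and $s=\lfloor n/10\rfloor\ge2$, both grids contain $B(s,s^2)$ by Lemma~\ref{lem:fold}. Lemma~\ref{lem:band} then gives $\kappa([n]^{d_1},[n]^{d_2})\ge(s-1)^2/12$.

\emph{Arrays.} By Lemma~\ref{lem:dual}, $\kappa_d(n)$ is the worst ratio of least mass to $\ell_1$ norm for the generators
\[
G_{xy}=e_{x\wedge y}+e_{x\vee y}-e_x-e_y,\qquad x,y\in[n]^d\text{ incomparable}.
\]
For $I\subseteq[d]$ let $\varphi_I(x)=\frac12(\sum_{i\in I}x_i)^2$. Expanding the squares gives
\[
\langle\varphi_I,G_{xy}\rangle=\Big(\sum_{i\in I}(x_i-y_i)^+\Big)\Big(\sum_{i\in I}(y_i-x_i)^+\Big).
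\]
This is $0$ if the restrictions of $x$ and $y$ to $I$ are comparable, and at least $1$ otherwise. Taking $I=[d]$ shows that every decomposition of $D$ has mass at most $\langle\varphi_{[d]},D\rangle$. So $\kappa_d(n)\le d^2n^2/2$.

Now split the coordinates into two sets of sizes $d_1$ and $d_2$, and view arrays as matrices indexed by $[n]^{d_1}\times[n]^{d_2}$. The swap matrices are exactly the $G_{xy}$ for which $x$ and $y$ are comparable on each of the two sets. Let $D$ be a nonnegative combination of swap matrices. Then $\langle\varphi_I,D\rangle=0$ for both sets $I$. Hence every decomposition of $D$ into generators $G_{xy}$ uses only swap matrices, and
\[
\kappa_{d_1+d_2}(n)\ge\kappa([n]^{d_1},[n]^{d_2}).
\]
Take $(d_1,d_2)=(d-1,1)$ for $d\ge3$, and $(d-5,5)$ for $d\ge10$. For $d=2$ the two families of generators coincide, so $\kappa_2(n)=\kappa([n],[n])$.
\end{proof}

\end{document}
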